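# Specification tests in nonparametric regression: a corrected limit theorem with a direct proof

Claude

*Autonomous unpublished manuscript*

## Abstract

In the location-scale model $Y=m(X)+\sigma(X)\varepsilon$, independence of $\varepsilon$ and $X$ can be tested with the empirical independence process of the covariates and the kernel residuals. Einmahl and Van Keilegom (2008) state that this process has the same weighted limit as when the errors are observed. We show that this is false, already for normal errors, and prove a corrected theorem containing an estimation term and a boundary term. It covers all their weights and bandwidths. It holds under their assumptions together with a bound on the derivative of the error density and either a finite fourth moment (for mean and variance) or a score function of bounded variation (for trimmed functionals). The proof conditions on the errors outside a short interval and needs no entropy bound for the estimated curves.

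*JEL classification:* C12; C14; C52

*Keywords:* Boundary bias; Empirical process; Location-scale regression; Residuals; Test for independence; Weak convergence

## 1. Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of a pair $(X,Y)$ with

$$Y=m(X)+\sigma(X)\varepsilon, \tag{1.1}$$

where the curves $m$ and $\sigma$ are unknown. The null hypothesis $H_0$ is that $\varepsilon$ and $X$ are independent. Einmahl and Van Keilegom (2008), henceforth EVK, test it by comparing the joint empirical distribution of covariates and residuals with the product of its marginals. Their Theorem 2.1 says that estimating $m$ and $\sigma$ has no first-order effect on this difference, even in weighted supremum norms. Their Theorems 2.2 and 2.3 deduce distribution-free limits.

These three theorems are false as stated, so no proof of them can be given; counterexamples are in Section 3. We prove the corresponding corrected theorems, which differ in two ways. The estimators contribute a term of order $n^{-1/2}$ that involves the error density. Also, their boundary bias can dominate in weighted norms.

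We keep the estimators, weights and bandwidths of EVK, and add a condition (R). It bounds the derivative of the error density, and requires either a fourth moment or a score function of bounded variation. For the Anderson–Darling limit the bandwidth must also satisfy $na_n^4\log n\to0$, and we show that this cannot simply be dropped.

The form of the estimation term is not new. It appears for the marginal residual distribution in Akritas and Van Keilegom (2001). Birke et al. (2017, Theorem 3.1) obtain its analogue for the unweighted independence process in quantile regression, with the boundary removed; their Remark 3.5 notes the contrast with EVK without disputing that result. Related limits are in Hlávka et al. (2011) and Neumeyer et al. (2016). We know of no earlier correction of the weighted theorem.

The usual proof, due to Akritas and Van Keilegom (2001), places the estimated curves in a Hölder ball by bounding their derivatives, and then brackets a class of indicator functions. Müller et al. (2004) use U-statistics instead, for a smoothed residual distribution function. Our argument starts from the fact that only errors close to $y$ can cross $y$ when replaced by residuals. Take a short window around $y$, and reveal which errors fall in it and the values of all the others. This determines the estimators up to a negligible amount, while the errors in the window remain independent. Classical inequalities then apply, and summing over the windows takes care of the weights.

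The device is related to the local conditioning used for sample quantiles (Kiefer, 1967) and to sample splitting (Schick, 1986). One step uses a leave-two-out covariance calculation of the kind found in Rogers and Wagner (1978). No result of EVK or of Akritas and Van Keilegom is used.

Section 2 contains the theorems and Section 3 the counterexamples. The assumptions and two lemmas are in the Appendix.

## 2. Main results

Let $F_X$ be the distribution function of $X$, with support $D_X$, and let $F(\cdot|x)$ be that of $Y$ given $X=x$. Write $F$ and $f$ for the distribution function and density of $\varepsilon$, and put

$$q=F(1-F),\qquad N(x,y)=F_X(x)(1-F_X(x))\,q(y),\qquad \langle y\rangle=1+|y|.$$

For $v\in\mathbb R^2$ let $v[y]=v_1+yv_2$. Given a probability density $J$ on $[0,1]$, the curves are

$$m(x)=\int_0^1F^{-1}(s|x)J(s)\,ds,\qquad \sigma^2(x)=\int_0^1F^{-1}(s|x)^2J(s)\,ds-m^2(x).$$

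The estimators $\hat m,\hat\sigma$ at $X_i$ are obtained by replacing $F(\cdot|X_i)$ with $\sum_jW_{ij}I(Y_j\le\cdot)$, where

$$W_{ij}=\frac{K((X_i-X_j)/a)}{\sum_lK((X_i-X_l)/a)}$$

and $a=a_n$ is the bandwidth. The residuals are $\hat\varepsilon_i=(Y_i-\hat m(X_i))/\hat\sigma(X_i)$. With $\hat F_X$ and $\hat F_{\hat\varepsilon}$ the empirical distribution functions of covariates and residuals, the independence process is

$$\hat T(x,y)=\frac1n\sum_{i=1}^n\{I(X_i\le x)-\hat F_X(x)\}I(\hat\varepsilon_i\le y).$$

The three statistics are $T_{n,KS}=\sqrt n\sup|\hat T|$,

$$T_{n,CM}=n\iint\hat T^2\,d\hat F_X\,d\hat F_{\hat\varepsilon},\qquad T_{n,AD}=n\iint\frac{\hat T^2}{\hat N}\,d\hat F_X\,d\hat F_{\hat\varepsilon},$$

where $\hat N(x,y)=\hat F_X(x)(1-\hat F_X(x-))\hat F_{\hat\varepsilon}(y)(1-\hat F_{\hat\varepsilon}(y-))$.

To describe the effect of estimation, define

$$\psi(e)=\int\{F(t)-I(e\le t)\}J(F(t))\,(1,t)\,dt,\qquad \phi_y(e)=I(e\le y)-F(y)+f(y)\,\psi(e)[y].$$

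For $J\equiv1$ we have $\psi(e)=(e,(e^2-1)/2)$. The smoothing bias enters through

$$d_{ij}=\frac{(m(X_j)-m(X_i),\ \sigma(X_j)-\sigma(X_i))}{\sigma(X_i)},\qquad b_i=\sum_jW_{ij}d_{ij},$$

$$B_n(x,y)=\frac{f(y)}n\sum_{i=1}^n\{I(X_i\le x)-\hat F_X(x)\}\,b_i[y].$$

Throughout, $C$ denotes constants that may change from line to line, and weighted suprema are taken over $\{N>0\}$. The assumptions and the classical facts (I1)–(I4) are listed in the Appendix.

**Theorem 2.1.** *Assume (A), (K), (J), (F), (R) and $H_0$. For $0\le\beta<\frac12$,*

$$\sup_{x,y}\frac1{N(x,y)^\beta}\Big|\hat T(x,y)-\frac1n\sum_{i=1}^n\{I(X_i\le x)-F_X(x)\}\phi_y(\varepsilon_i)-B_n(x,y)\Big|=o_P(n^{-1/2}).$$

*With probability tending to one, for all $x$ and $y$,*

$$|B_n(x,y)|\le Cq(y)^{1/2}\,a\min\{a,\hat F_X(x),1-\hat F_X(x)\}. \tag{2.1}$$

The representation of EVK is this one without $B_n$ and without the last term of $\phi_y$.

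**Proof.** Label the observations so that $X_1<\dots<X_n$, and put

$$R_i(y)=I(\hat\varepsilon_i\le y)-F(y)-\phi_y(\varepsilon_i)-f(y)b_i[y].$$

By (F)(iii), $\langle y\rangle f(y)\le Cq(y)^{1/2}$. So Lemmas A.1(c) and A.2 give, uniformly in $k$ and $y$,

$$\sum_{i\le k}R_i(y)=o_P(\sqrt n)\,\{q(y)k/n\}^\beta .$$

The same holds with the labels reversed. For $u=k/n=\hat F_X(x)$ it follows that

$$\begin{aligned}\hat T-B_n-\frac1n\sum_i\{I(X_i\le x)-u\}\phi_y(\varepsilon_i)&=\frac{1-u}n\sum_{i\le k}R_i(y)-\frac un\sum_{i>k}R_i(y)\\&=o_P(n^{-1/2})\{u(1-u)q(y)\}^\beta .\end{aligned}$$

By (I4), the last factor is $O_P(1)N^\beta$. Replacing $u$ by $F_X(x)$ on the left costs $\{\hat F_X(x)-F_X(x)\}\,n^{-1}\sum_i\phi_y(\varepsilon_i)$. This is $O_P(n^{-1})N^\beta$, by (I4) and the central limit theorem for $\psi(\varepsilon)$.

Finally, property (D2) of the Appendix gives $\sum_{i\le k}|b_i|\le Cna\min(a,u)$ and $\sum_{i>k}|b_i|\le Cna\min(a,1-u)$. These bounds imply (2.1). $\square$

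Let $Z$ be the centred Gaussian process with covariance

$$EZ(x,y)Z(x',y')=\{F_X(x\wedge x')-F_X(x)F_X(x')\}\,E\phi_y(\varepsilon)\phi_{y'}(\varepsilon).$$

**Theorem 2.2.** *Under the assumptions of Theorem 2.1, for $0\le\beta<\frac12$, the process $\sqrt n(\hat T-B_n)/N^\beta$ converges weakly in the supremum norm to $Z/N^\beta$. The term $B_n$ may be omitted if $na^{4-2\beta}\to0$, in particular if $\beta=0$.*

**Proof.** By Theorem 2.1 only an i.i.d. sum in the true errors remains. Its summands, divided by $N^\beta$, are sums and products of functions from three VC-subgraph classes: two classes of step functions with one jump, and a bounded subset of the span of $\psi_1,\psi_2$. Their envelope

$$C\{F_X(X)(1-F_X(X))\}^{-\beta}\{q(\varepsilon)^{-\beta}+|\psi(\varepsilon)|\}$$

is square integrable by independence. A pointwise measurable class of this kind is Donsker (van der Vaart and Wellner, 1996, Theorem 2.5.2 and Section 2.10.3). By (2.1) and (I4), $\sup\sqrt n|B_n|/N^\beta=O_P(\sqrt n\,a^{2-\beta})$. $\square$

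**Theorem 2.3.** *Under the assumptions of Theorem 2.1,*

$$T_{n,KS}\xrightarrow{d}\sup|Z|,\qquad T_{n,CM}\xrightarrow{d}\iint Z^2\,dF_X\,dF.$$

*If also $na^4\log n\to0$, then $T_{n,AD}\xrightarrow{d}\iint Z^2N^{-1}\,dF_X\,dF$.*

**Proof.** Let $h=\sqrt a/\log n$. By (A.3) and Lemma A.1(a), with probability tending to one $|\hat\varepsilon_i-\varepsilon_i|\le h\langle\varepsilon_i\rangle$ for all $i$. The order statistics satisfy the same inequality, because $e\mapsto e\pm h\langle e\rangle$ is increasing. By (F)(iii),

$$|F(\hat\varepsilon_{(j)})-F(\varepsilon_{(j)})|\le Ch\,q(\varepsilon_{(j)})^{1/2}. \tag{2.2}$$

Hence $\sup|\hat F_{\hat\varepsilon}-F|=o_P(1)$. Since $Z$ has bounded continuous paths, the first two limits follow from Theorem 2.2 and the Helly–Bray theorem.

Put $r_j=\min(j,n+1-j)/n$ and $Z_n=\sqrt n(\hat T-B_n)$. By (2.2) and (I4), $q(\hat\varepsilon_{(j)})\le O_P(1)r_j^{1/2}$. At the point $(X_{(k)},\hat\varepsilon_{(j)})$ we therefore have, uniformly in $k$ and $j$,

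$$\hat N\ge r_kr_j/4,\qquad Z_n^2\le O_P(1)N^{1/2}\le O_P(1)(r_kr_j)^{1/4},$$

using Theorem 2.2 with $\beta=\frac14$. For $\lambda>0$, the set $\{\hat N<\lambda\}$ thus contributes at most

$$O_P(1)\,\lambda^{1/8}\,n^{-2}\sum_{k,j}(r_kr_j)^{-7/8}=O_P(1)\,\lambda^{1/8}$$

to $\iint Z_n^2\hat N^{-1}d\hat F_Xd\hat F_{\hat\varepsilon}$. With $\hat N$ and $N$ replaced by $\hat N\vee\lambda$ and $N\vee\lambda$, this integral converges as before. Letting $\lambda\downarrow0$ gives the third limit for $Z_n$. Lastly, by (2.1),

$$n\iint\frac{B_n^2}{\hat N}\,d\hat F_X\,d\hat F_{\hat\varepsilon}\le O_P(1)\,\frac{a^2}{n}\sum_{k,j}\frac{\min(a,r_k)^2}{r_k\,r_j^{1/2}}=O_P(na^4\log n),$$

and the triangle inequality in $L^2$ completes the proof. $\square$

## 3. Counterexamples

Let $X$ be uniform on $[0,1]$, let $\varepsilon$ be standard normal, and take $\sigma\equiv1$ and $J\equiv1$. Both curves are estimated, using a symmetric $C^2$ kernel with support $[-1,1]$ and a bandwidth satisfying (A). The two examples below meet all the assumptions of EVK, and also (R).

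**The estimation term.** Take $m\equiv0$, so that $B_n=0$. Here $\phi_y(\varepsilon)$ is uncorrelated with $\psi(\varepsilon)$, and

$$E\phi_y^2(\varepsilon)=q(y)-f(y)^2(1+y^2/2). \tag{3.1}$$

The limiting variance of $\sqrt n\,\hat T(\frac12,0)$ is thus $\frac1{16}-\frac1{8\pi}$. EVK claim the limit $W_0(F_X,F)$, with $W_0$ the tied-down Brownian sheet, which gives $\frac1{16}$. Their Theorems 2.1 and 2.2 therefore fail for every $\beta$.

Their Theorem 2.3 fails too. By (3.1), the Cramér–von Mises and Anderson–Darling limits have smaller means than claimed. The process $Z$ also has a smaller maximal variance than $W_0$, so its supremum has a lighter Gaussian tail. The limits are not distribution free: for standardized Student errors, $E\phi_y^2\to\infty$ for $y\ne0$ as the degrees of freedom decrease to 4.

For normal errors, $W_0(F_X,F)$ is distributed as $Z$ plus an independent centred Gaussian process. By the inequality of Anderson (1955), critical values based on $W_0$ are then conservative. This agrees with the sizes of about 0.005 that EVK report at nominal level 0.05.

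The failure for $\beta>0$ can also be checked without our lemmas. The claimed weighted convergence would make

$$\sqrt n\int\hat T(\tfrac12,y)\,dy=-n^{-1/2}\sum_i\{I(X_i\le\tfrac12)-\hat F_X(\tfrac12)\}\hat\varepsilon_i \tag{3.2}$$

asymptotically normal with variance $\frac14$. With $A_i=\sum_jW_{ij}\psi(\varepsilon_j)$ we have

$$\hat\varepsilon_i=(\varepsilon_i-A_{i1})-\varepsilon_iA_{i2}+O(\langle\varepsilon_i\rangle|A_i|^2).$$

Sum this over $X_i\le\frac12$, or over all $i$. By (D1) and (D2), the first sum has conditional variance $O(na)$, and moment bounds show that the other two are $O_P(1/a)$. So (3.2) tends to zero in probability.

The mistake is in the second assertion of Lemma A.1 of EVK, whose proof is omitted there. It centres $I(\hat\varepsilon_i\le y)$ at a quantity averaged over the covariate. Once the summand is multiplied by $I(X_i\le x)-F_X(x)$, the centring has to depend on $X_i$.

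**The boundary term.** Now take $m(x)=x$, and let

$$\mu(t)=\int_t^1uK(u)\,du\Big/\int_{-t}^1K(u)\,du .$$

By (A.2), $b_{i1}=a\mu(X_i/a)+o(a^2)$ for $X_i\le a$. The same holds with the opposite sign at the right end, and $b_{i1}=o(a^2)$ in between. Hence, uniformly for $a\le x\le1-a$,

$$B_n(x,y)=(c+o_P(1))\,a^2f(y),\qquad c=\int_0^1\mu(t)\,dt>0.$$

Evaluating at $(a,0)$ shows that $\sup\sqrt n|\hat T|/N^\beta\to\infty$ in probability if $na^{4-2\beta}\to\infty$. Assumption (A) forces this for all $\beta$ close to $\frac12$.

Similarly, $n\iint B_n^2\hat N^{-1}d\hat F_Xd\hat F_{\hat\varepsilon}$ is at least of order $na^4\log(1/a)$. So $T_{n,AD}\to\infty$ in probability for $a=n^{-1/4}(\log n)^{-1/8}$, a bandwidth that (A) allows.

## Appendix A

The first four assumptions are those of EVK.

**(A)** $na^4\to0$, and $na^{3+2\delta}/\log(1/a)\to\infty$ for some $\delta>0$.

**(K)** $K$ is a compactly supported $C^2$ probability density with mean zero.

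**(J)** Either (i) $J\equiv1$, or (ii) $J$ is $C^2$ inside its support and vanishes outside an interval $[s_0,s_1]$ on which $f(F^{-1}(s|x)|x)$ is bounded away from zero, uniformly in $x$.

**(F)** (i) $D_X$ is a bounded interval, on which the density $f_X$ is $C^1$ and bounded away from zero.

(ii) The derivatives $\partial_y$, $\partial_x$ and $\partial_x^2$ of $F(y|x)$ are jointly continuous, and are bounded after multiplication by $y$.

(iii) $f>0$, and for each $\gamma\in(0,1)$ there are $\alpha,C>0$ such that, for all $y$ and $|z_1-1|,|z_2|\le\alpha$,

$$\langle y\rangle f(z_1y+z_2)\le Cq(y)^\gamma,\qquad f(z_1y+z_2)\le Cf(y)q(y)^{-\gamma}.$$

(iv) $\inf\sigma>0$.

We add the following.

**(R)** $f$ is locally Lipschitz and $\langle y\rangle^2f'(y)$ is essentially bounded. In case (J)(i), $E\varepsilon^4<\infty$. In case (J)(ii), $J$ has bounded variation.

Without the fourth moment, $\phi_y(\varepsilon)$ has infinite variance for $y\ne0$ in case (J)(i). The bound on $f'$ is customary; see Birke et al. (2017, (A4)). Bounded variation is automatic if $J$ is smooth up to the end points of its support. We do not claim that these last two conditions are minimal.

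Under $H_0$, (F) implies $m,\sigma\in C^2$. Indeed, both are continuous because the conditional quantiles are. For $\chi\in C_c^\infty$, the integral $\int\chi(y)F(y|x)\,dy$ is $C^2$ in $x$ and is a smooth function of $(m(x),\sigma(x))$. As $f(e)$ and $ef(e)$ are linearly independent, two suitable choices of $\chi$ give a locally invertible map.

In case (J)(ii), $0<s_0<s_1<1$ by (F)(iii). Since $\psi'(e)=J(F(e))(1,e)$, the function $\psi$ is then Lipschitz and constant outside a compact interval. In case (J)(i), $\langle e\rangle^4q(e)\le C$ by Markov's inequality. Thus in both cases

$$E\psi(\varepsilon)=0,\qquad E|\psi(\varepsilon)|^2<\infty,\qquad|\psi(e)|+\langle e\rangle|\psi'(e)|\le Cq(e)^{-1/2}. \tag{A.1}$$

Besides the inequalities of Hoeffding and Bernstein and Donsker's theorem, we use four classical facts.

**(I1)** If the $\zeta_j$ are independent and centred and $0<w_1\le\dots\le w_n$, then $P(\max_k|\sum_{j\le k}\zeta_j|/w_k>\lambda)\le\lambda^{-2}\sum_jE\zeta_j^2/w_j^2$ (Hájek and Rényi, 1955).

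**(I2)** If $E(\sum_{i\in\mathcal I}\zeta_i)^2\le v|\mathcal I|$ for every interval $\mathcal I\subset\{1,\dots,l\}$, then $E\max_{k\le l}(\sum_{i\le k}\zeta_i)^2\le vl(\log_22l)^2$. This is the Rademacher–Menshov inequality (Móricz, 1976).

**(I3)** For independent real $\zeta_i$ and $s\ge2$,

$$E\max_{k\le l}\sup_z\Big|\sum_{i\le k}\{I(\zeta_i\le z)-P(\zeta_i\le z)\}\Big|^s\le C_sl^{s/2}$$

(cf. Marcus and Zinn, 1984). To see this, remove the maximum over $k$ by Doob's inequality and symmetrize with random signs. After sorting the $\zeta_i$, the supremum is at most the maximum modulus of a simple random walk of length $l$.

**(I4)** For a uniform sample with empirical distribution function $G_n$ and order statistics $U_{(j)}$, and $\beta<\frac12$, the variables $\sup_uG_n(u)/u$, $\max_jnU_{(j)}/j$ and $\sup_u\sqrt n|G_n(u)-u|/\{u(1-u)\}^\beta$ are $O_P(1)$ (Shorack and Wellner, 1986, Chapters 10 and 11).

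**The design.** Put $M=na$. For a compactly supported Lipschitz function $\tilde K$, Bernstein's inequality on a grid of polynomial size gives, with probability tending to one and uniformly in $x\in D_X$,

$$\frac1M\sum_j\tilde K\Big(\frac{x-X_j}a\Big)=\int\tilde K(u)f_X(x-au)\,du+O\big(\sqrt{\log n/M}\big). \tag{A.2}$$

By (A), the remainder is $o(a)$. For $\tilde K=K$ the integral is bounded away from zero, since $K$ has mass on both half-lines. At distance more than $Ca$ from the ends of $D_X$, the integral is $f_X(x)+O(a)$ for $K(\pm u)$ and $O(a)$ for $uK(u)$. Taking a tent function for $\tilde K$ shows that each interval of length $a$ contains at most $CM$ covariates. With $X_1<\dots<X_n$, we conclude that with probability tending to one:

**(D1)** $W_{ij}=0$ unless $|X_i-X_j|\le Ca$ and $|i-j|\le CM$. Each sequence $(W_{ij})_j$ has maximum and total variation at most $C/M$.

**(D2)** $|b_i|\le Ca$ for all $i$. For all but $CM$ indices $i$, $|b_i|\le Ca^2$ and $|\sum_lW_{li}-1|\le Ca$.

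From now on we condition on such a design. The errors remain i.i.d., and all bounds are uniform over these designs.

Let $e_{ij}=\varepsilon_j+d_{ij}[\varepsilon_j]$, which equals $(Y_j-m(X_i))/\sigma(X_i)$. Define $H_i=\sum_jW_{ij}I(e_{ij}\le\cdot)$ and $A_i=\Lambda(H_i)$, where

$$\Lambda(H)=\int_0^1\big(H^{-1}(s),\ (H^{-1}(s)^2-1)/2\big)J(s)\,ds .$$

The definitions of $m$ and $\sigma$ give $\Lambda(F)=0$. Those of $\hat m$ and $\hat\sigma$ give

$$\hat\varepsilon_i\le y\iff\varepsilon_i\le\theta(y,A_i),\qquad\theta(y,v)=v_1+y\sqrt{1+2v_2-v_1^2}. \tag{A.3}$$

Finally, fix $0\le\beta<\frac12$ and write

$$L_i=b_i+\sum_{j\ne i}W_{ij}\psi(\varepsilon_j),\qquad h=\frac{\sqrt a}{\log n},\qquad w_k=\sqrt n\,(k/n)^\beta .$$

Note that $L_i$ does not involve $\varepsilon_i$.

**Lemma A.1.** *Under the assumptions of Theorem 2.1,*

*(a) $\max_i(|A_i|+|L_i|)=o_P(h)$;*

*(b) $\max_i|A_i-L_i-W_{ii}\psi(\varepsilon_i)|=o_P(n^{-1/2})$;*

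*(c) $\max_k w_k^{-1}|\sum_{i\le k}\{L_i-b_i-\psi(\varepsilon_i)\}|=o_P(1)$.*

**Proof.** Let $S_k=\sum_{j\le k}\psi(\varepsilon_j)$. By Donsker's theorem, $\omega=\max_{|k-l|\le CM}|S_k-S_l|=o_P(\sqrt n)$. Summation by parts and (D1) show that, for every $i$ and every interval $\mathcal I$ of indices,

$$\Big|\sum_{j\in\mathcal I}W_{ij}\psi(\varepsilon_j)\Big|\le C\omega/M . \tag{A.4}$$

By (A), $\sqrt n/M$ and $a$ are both $o(h)$. So (a) follows from (A.4) and (b).

For (b), integration by parts gives

$$\Lambda(H)-\int\psi\,dH=\int\Big(\int_{H(t)}^{F(t)}\{J(s)-J(F(t))\}\,ds\Big)(1,t)\,dt .$$

This vanishes in case (J)(i). In case (J)(ii), let $\Delta=\sup|H-F|$ be small. The inner integral vanishes outside a fixed compact set, and is at most $\Delta$ times the variation of $J$ on $[F(t)-\Delta,F(t)+\Delta]$. The substitution $s=F(t)$ then yields

$$\Big|\Lambda(H)-\int\psi\,dH\Big|\le C\Delta^2 . \tag{A.5}$$

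If $W_{ij}\ne0$, the distribution function of $e_{ij}$ is within $Ca$ of $F$, and $\Lambda$ maps it to $d_{ij}+(0,|d_{ij}|^2/2)$. So $E\psi(e_{ij})=d_{ij}+O(a^2)$ by (A.5). Hoeffding's inequality at the $j/n$-quantiles of $EH_i$ gives $\max_i\sup|H_i-F|=O_P(a)$. Applying (A.5) to $H_i$, we obtain, uniformly in $i$,

$$A_i=L_i+W_{ii}\psi(\varepsilon_i)+\sum_jW_{ij}\zeta_{ij}+O_P(a^2),\qquad\zeta_{ij}=\psi(e_{ij})-E\psi(e_{ij})-\psi(\varepsilon_j).$$

In case (J)(ii), $|\zeta_{ij}|\le Ca$, and Hoeffding's inequality makes the sum $O_P(a^2)$ uniformly in $i$. In case (J)(i), with $d=d_{ij}$,

$$\zeta_{ij}=\begin{pmatrix}d_2&0\\ d_1(1+d_2)&2d_2+d_2^2\end{pmatrix}\psi(\varepsilon_j).$$

The entries of this matrix, multiplied by $W_{ij}$, have maximum and total variation in $j$ at most $Ca/M=C/n$. So the sum is at most $C\omega/n$. Since $a^2=o(n^{-1/2})$, (b) follows.

For (c), put $c_j=\sum_{i\ne j}W_{ij}$. The sum in question equals

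$$\sum_{j\le k}(c_j-1)\psi(\varepsilon_j)+\sum_{i\le k<j}W_{ij}\psi(\varepsilon_j)-\sum_{j\le k<i}W_{ij}\psi(\varepsilon_j).$$

The first term is uniformly $o_P(w_k)$ by (I1), since (D1) and (D2) give $\sum_j(c_j-1)^2/w_j^2\le C(a^2+a^{1-2\beta})$.

The other two terms involve at most $CM$ values of $i$, so they are at most $C\omega=o_P(\sqrt n)$ by (A.4). Summation by parts also bounds them by

$$C\min(k/M,1)\max_{l\le k+CM}|S_l|\qquad\text{and}\qquad C\max_{l\le k}|S_l|,$$

respectively. For $\beta<\beta'<\frac12$, (I1) shows that both are $O_P(\sqrt n)(k/n)^{\beta'}$, uniformly in $k$. A weighted geometric mean of the two estimates is $o_P(w_k)$. $\square$

**Lemma A.2.** *Under the assumptions of Theorem 2.1,*

$$\max_k\sup_y\frac1{w_k\,q(y)^\beta}\Big|\sum_{i\le k}\{I(\hat\varepsilon_i\le y)-I(\varepsilon_i\le y)-f(y)L_i[y]\}\Big|=o_P(1).$$

**Proof.** *Step 1: Windows.* Let $y_\nu=\sinh(\nu h)$ for $\nu\in\mathbb Z$. Call $U=[y_{\nu-1},y_{\nu+2}]$ a window and $[y_\nu,y_{\nu+1}]$ its core. Each of the three pieces of $U$ has length of exact order $h\langle y\rangle$, for any $y\in U$. Almost every point lies in three windows. Suppressing the dependence on $U$, put

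$$p=P(\varepsilon\in U),\qquad Q=\min_Uq,\qquad\kappa=\max_{e\in U}\langle e\rangle f(e),\qquad I_i=I(\varepsilon_i\in U).$$

Fix $\tau>0$ with $2\beta+5\tau<1$. Then

$$\kappa\le CQ^{1-\tau},\qquad p\le Ch\kappa\le CpQ^{-\tau},\qquad\sum_UpQ^{-2\beta-4\tau}\le C. \tag{A.6}$$

The first two relations come from (F)(iii). They give $\max_Uq\le Q+p\le CQ^{1-\tau}$, so the sum is at most $C\int q^{-(2\beta+4\tau)/(1-\tau)}dF$, which is finite.

Call variables $V_k=V_{U,k}$ *negligible* if $\sup_{U,k}|V_k|/(w_kQ^\beta)=o_P(1)$. A sufficient condition is that, for $s=2$ or $s=2+\tau$, and uniformly in $U$ and $l\le n$,

$$E\max_{k\le l}|V_k|^s\le o(n^{s/2-1})\,lpQ^{-3\tau}. \tag{A.7}$$

Indeed, summing over all $U$ and over the values $l=\min(2^j,n)$ bounds the $s$th moment of the supremum by

$$o(1)\sum_UpQ^{-3\tau-s\beta}\sum_l(l/n)^{1-s\beta}=o(1).$$

*Step 2: Freezing the estimators.* Let $\mathcal G=\mathcal G_U$ be generated by all the $I_j$ and $(1-I_j)\varepsilon_j$. Given $\mathcal G$, the errors with $I_j=1$ are i.i.d., with distribution function $F_U=P(\varepsilon\le\cdot\mid\varepsilon\in U)$.

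By (A.1), $\psi$ varies by at most $ChQ^{-1/2}$ on $U$. Also $\sum_jW_{ij}^2\le C/M$. Hoeffding's inequality therefore shows that

$$|L_i-E(L_i|\mathcal G)|\le ChQ^{-1/2}\sqrt{\log n/M}=C(nQ\log n)^{-1/2}$$

with conditional probability at least $1-n^{-2}$. The expected number of pairs $(U,i)$ with $I_i=1$ is $3n$. So this bound holds for all such pairs with probability at least $1-3/n$.

Let $\bar L_i$ be the point of the disc $\{|v|\le h\}$ nearest to $E(L_i|\mathcal G)$; it is $\mathcal G$-measurable. Combine the last bound with Lemma A.1(a), (b) and with $I_i|W_{ii}\psi(\varepsilon_i)|\le CQ^{-1/2}/M$. If $\eta=\eta_n\to0$ slowly enough, we obtain an event of probability tending to one on which $\max_i(|A_i|+|L_i|)\le\eta h$ and, for all $(U,i)$ with $I_i=1$,

$$|A_i-L_i|+|A_i-\bar L_i|\le C\rho,\qquad\rho=\min\{h,\ \eta(nQ)^{-1/2}\}. \tag{A.8}$$

*Step 3: Counting inside a window.* Define

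$$\begin{aligned}G_k={}&\sup_z\Big|\sum_{i\le k}I_i\{I(\varepsilon_i\le\theta(z,\bar L_i))-F_U(\theta(z,\bar L_i))\}\Big|\\&+\sup_z\Big|\sum_{i\le k}I_i\{I(\varepsilon_i\le z)-F_U(z)\}\Big|.\end{aligned}$$

The map $\theta(\cdot,\bar L_i)$ is increasing and affine. So (I3) applies to both terms, conditionally on $\mathcal G$. For $s=2+\tau$, Jensen's inequality then gives

$$E\max_{k\le l}G_k^s\le CE\Big(\sum_{i\le l}I_i\Big)^{s/2}\le Clp(1+np)^{\tau/2}.$$

Since $p\le Ch\to0$, condition (A.7) holds and $G_k$ is negligible.

Now work on the event of Step 2, and let $y$ be in the core of $U$. Then $t_i=\theta(y,A_i)$ lies in $U$. By (A.3), the difference $D_i=I(\hat\varepsilon_i\le y)-I(\varepsilon_i\le y)$ vanishes unless $I_i=1$.

Put $y^\pm=y\pm C\rho\langle y\rangle$ with $C$ large. If $I_i=1$, then (A.8) gives

$$\theta(y^-,\bar L_i)\le t_i\le\theta(y^+,\bar L_i),$$

and these three numbers differ by $O(\rho\langle y\rangle)$. The Lipschitz constant of $F_U$ is at most $C\kappa/(p\langle y\rangle)$. Bounding $I(\varepsilon_i\le t_i)$ from both sides, we get

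$$\Big|\sum_{i\le k}\Big\{D_i-\frac{I_i}p\big(F(t_i)-F(y)\big)\Big\}\Big|\le G_k+C\kappa\rho\sum_{i\le k}\frac{I_i}p .$$

For $|v|\le\eta h$, the quantity $|F(\theta(y,v))-F(y)-f(y)v[y]|$ is at most $C\kappa|v|$. By (R) it is also at most $C|v|^2$. Set $g(v)=\min(|v|^2,\kappa|v|)+\kappa\rho$. Replacing $A_i$ by $L_i$ with the help of (A.8), we arrive at

$$\Big|\sum_{i\le k}\Big\{D_i-\frac{I_i}pf(y)L_i[y]\Big\}\Big|\le G_k+C\sum_{i\le k}\frac{I_i}pg(L_i). \tag{A.9}$$

*Step 4: Replacing $I_i/p$ by 1.* Put $\xi_i=I_i/p-1$, so that $E\xi_i=0$ and $E\xi_i^2\le1/p$. We show that $\sum_{i\le k}\xi_i\chi(L_i)$ is negligible when $\chi(v)$ is $\kappa v_1$, $\kappa v_2$ or $g(v)$. Each of these functions is $2\kappa$-Lipschitz, with $|\chi(0)|\le\kappa\rho$.

Write $\chi_i=\chi(L_i)$. Since $\chi_i$ is independent of $\xi_i$ and $E|L_i|^2\le|b_i|^2+C/M\le Ca^2$,

$$E\xi_i^2\chi_i^2\le C\kappa^2(\rho^2+a^2)/p .$$

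For $i\ne j$ let $\chi_i^j=\chi(L_i-W_{ij}\psi(\varepsilon_j))$, which involves neither $\varepsilon_i$ nor $\varepsilon_j$. Then

$$E\xi_i\xi_j\chi_i\chi_j=E\xi_i\xi_j(\chi_i-\chi_i^j)(\chi_j-\chi_j^i),$$

because each of the three extra terms contains a centred factor, $\xi_i$ or $\xi_j$, independent of the rest. The right side has modulus at most

$$4\kappa^2W_{ij}W_{ji}\big(E|\xi_1\psi(\varepsilon_1)|\big)^2\le C\kappa^2W_{ij}/(Mp).$$

Summing, and using $1/M\le a^2$ and (A.6), we find for every interval $\mathcal I$ that

$$E\Big(\sum_{i\in\mathcal I}\xi_i\chi_i\Big)^2\le C|\mathcal I|\,pQ^{-2\tau}\,\frac{\rho^2+a^2}{h^2}\le C|\mathcal I|\,pQ^{-3\tau}n^{-\tau/2}.$$

The last inequality uses $a^2/h^2=a\log^2n$, $\rho^2/h^2\le(nh^2Q)^{-\tau}$ and $nh^2\ge\sqrt n$. Now (I2) gives (A.7) with $s=2$. As $\langle y\rangle f(y)\le\kappa$, we may replace $I_i/p$ by 1 on both sides of (A.9), at negligible cost.

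*Step 5: The remainder.* By (A.6),

$$g(v)\le\kappa^{1/2}|v|^{3/2}+\kappa\rho\le CQ^\beta(|v|^{3/2}+\eta n^{-1/2}).$$

Since $w_k\ge\sqrt k$, it follows that

$$\sup_{U,k}\frac{\sum_{i\le k}g(L_i)}{w_kQ^\beta}\le C\eta+C\sum_{i=1}^n\frac{|L_i|^{3/2}}{\sqrt i}.$$

By (D2), $E|L_i|^2\le C/M$ except for $CM$ indices, for which it is at most $Ca^2$. The last sum thus has expectation at most

$$C(\sqrt n\,M^{-3/4}+\sqrt M\,a^{3/2})=C\{(na^3)^{-1/4}+(na^4)^{1/2}\}\to0 .$$

The cores cover $\mathbb R$, and $q(y)\ge Q$ on each of them. This proves the lemma. $\square$
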